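# CONVENIENT NEWTON POLYTOPES ON WHICH THE TRACIAL GRAM MATRIX METHOD IS EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a lattice polytope $P\subseteq\mathbb R^n_{\ge0}$ exact if every symmetric trace-positive noncommutative polynomial supported in $2P$ is a sum of hermitian squares and commutators. We classify the exact polytopes, in any number of variables, among those that are convenient, i.e., meet every coordinate axis away from the origin. They form two explicit families. In particular, all symmetric trace-positive forms of degree $2d$ in $n$ variables have such a decomposition if and only if $n=1$, $d=1$ or $(n,2d)=(2,4)$. For inhomogeneous polynomials only the cases $n=1$ and $d=1$ remain, contrary to a published statement on bivariate quartics. By duality, we find the convenient supports on which every positive definite tracial moment functional comes from matrices.

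## 1. Introduction

This paper asks for which Newton polytopes trace-positivity of a polynomial in noncommuting variables (nc polynomial) is always explained by a sum of hermitian squares and commutators. We give a complete answer for polytopes that contain a positive power of each variable.

### 1.1. Motivation.

Let $\Theta^2$ be the cone of sums of hermitian squares and commutators. Its elements have nonnegative trace at all tuples of real symmetric matrices. Such certificates have been used in work on Connes' embedding problem [KS08a] and on the Bessis-Moussa-Villani (BMV) conjecture [KS08b].

Burgdorf, Cafuta, Klep and Povh [BCKP13] test membership in $\Theta^2$ with a semidefinite program. If the multidegrees of $f$ lie in $2P$, their Newton cyclic chip method indexes the Gram matrix by words with multidegree in $P$. When the program is infeasible, one would like to conclude that $f$ has negative trace somewhere. We call $P$ *exact* if this conclusion holds for all symmetric $f$ supported in $2P$.

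Without the trace, the analogous conclusion always holds, by Helton's theorem [Hel02]. For commuting variables the question was answered by Hilbert [Hil88] for full degree ranges, and by Blekherman, Smith and Velasco [BSV16] for Newton polytopes.

### 1.2. Related work and contribution.

In the tracial setting several individual cases have been studied. Trace-positive polynomials outside $\Theta^2$ include the noncommutative Motzkin polynomial [KS08a], some BMV polynomials [KS08b], and quartics in three variables [Qua15]. A binary form of degree eight is obtained by combining [CDTA10, Proposition 3.8] with [Hei25].

On the positive side, exactness of the unit square is stated in [BK12]. Keren [Ker26] proved that symmetric trace-positive binary sextic forms lie in $\Theta^2$ if they vanish on commuting variables. Exactness for bivariate quartics is asserted in [BK10] and has been used since, e.g. in [BZ18]. That assertion is incorrect; see Example 2.3.

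Following [Kou76], a polytope is *convenient* if it contains a nonzero point of every coordinate axis. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Theorem 1.1.** *A convenient lattice polytope $P\subseteq\mathbb R^n_{\ge 0}$ is exact if and only if, after a permutation of the coordinates, one of the following holds:*

(A) $P\subseteq\operatorname{conv}\big(\{0,ae_1\}\cup\{e_j,\ e_1+e_j\mid 2\le j\le n\}\big)$ *for some integer* $a\geq1$;

(B) $n\ge2$ *and* $P=\operatorname{conv}\{2e_1,2e_2,e_3,\dots,e_n\}$.

Applying this to $\operatorname{conv}\{de_1,\dots,de_n\}$, with and without the origin, gives the tracial counterpart of Hilbert's classification.

**Corollary 1.2.** *Let $n,d\ge1$.*

(1) *All symmetric trace-positive forms of degree $2d$ in $n$ variables lie in $\Theta^2$ if and only if $n=1$, $d=1$ or $(n,2d)=(2,4)$.*

(2) *All symmetric trace-positive polynomials of degree at most $2d$ in $n$ variables lie in $\Theta^2$ if and only if $n=1$ or $d=1$.*

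Nonnegative commutative binary forms are sums of squares. Hence (1) also determines the least degree of a symmetric trace-positive binary form outside $\Theta^2$ whose commutative image is a sum of squares. This degree, left open in [Ker26, §1.4], is six.

The paper has three parts:

(a) We construct certificates in cases (A) and (B) (Section 3).

(b) We derive two general consequences of exactness, one combinatorial and one ideal-theoretic (Subsection 4.1).

(c) We exclude all other convenient polytopes (Subsections 4.2–4.4) and draw the consequence for the moment problem (Subsection 4.5).

## 2. Preliminaries

### 2.1. Words, polytopes and norms.

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. We also write $X,Y,Z$ for the first three letters. We write $f\sim g$ if $f-g$ is a sum of commutators. Equivalently, $f$ and $g$ have the same coefficient sum on each class of words under cyclic rotation. Thus $f\in\Theta^2$ means $f\sim\sum_i g_i^*g_i$. We call $f$ *trace-positive* if $\operatorname{tr}f(\underline A)\ge0$ for all tuples $\underline A$ of real symmetric matrices of the same size.

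The *multidegree* of a word is the vector counting its letters. For $S\subseteq\mathbb R^n$, let $W_S$ be the span of the words with multidegree in $S$. A lattice polytope $P\subseteq\mathbb R^n_{\geq0}$ is exact if every trace-positive $f=f^*\in W_{2P}$ lies in $\Theta^2$. The Newton cyclic chip method [BCKP13, Proposition 3.7 and Lemma 3.8] gives

$$f\in W_{2P}\cap\Theta^2\quad\Longrightarrow\quad f\sim\sum_i g_i^*g_i\ \text{ with }g_i\in W_P.\tag{1}$$

Every lattice subpolytope of an exact polytope is exact. When passing to a subpolytope we discard the variables that do not occur in it.

The set of elements of $\Theta^2$ of degree at most $2d$ is closed. Indeed, choose a tuple $\underline A$ at which the words of degree at most $d$ are linearly independent. Then $\operatorname{tr}f(\underline A)$ bounds all positive semidefinite tracial Gram matrices of $f$, and compactness applies.

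For $t>0$ put $\|M\|_p=(t\operatorname{tr}|M|^p)^{1/p}$, and let $\|M\|_\infty$ be the operator norm. Unless stated otherwise, $t=1$. We use the following standard facts [Bha97, Sim05].

- Hölder's inequality holds for all positive exponents, and $\log\|M\|_p$ is convex in $1/p$.
- Passing to the block diagonal part of a matrix does not increase $\|\cdot\|_p$ for $p\ge1$.
- For positive definite $H$, $0\le\theta\le1$ and $p_0,p_1\ge1$, the three lines theorem gives

$$\|H^\theta D\|_p\le\|D\|_{p_0}^{1-\theta}\,\|HD\|_{p_1}^{\theta},\qquad \frac1p=\frac{1-\theta}{p_0}+\frac{\theta}{p_1}.\tag{2}$$

Finally, let $\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $\sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$.

### 2.2. Pseudo-traces.

**Definition 2.1.** A *pseudo-trace on $P$* is a linear functional $L$ on $W_{2P}$ that is invariant under $*$ and $\sim$ and satisfies $L(g^*g)\ge0$ for $g\in W_P$. We call $g\in W_P$ *null* if $L(g^*g)=0$.

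By (1), pseudo-traces are nonnegative on $W_{2P}\cap\Theta^2$.

We construct them from vectors. A map $\rho$ from the words in $W_P$ to a Euclidean space is *compatible* if $\langle\rho(u),\rho(v)\rangle$ depends only on the cyclic class of $u^*v$. Take this inner product as the value of $L$ on that class, and put $L=0$ on all remaining classes. Then $L$ is a pseudo-trace, and its null polynomials form the kernel of the linear extension of $\rho$. Throughout, $u_0,u_1,\dots$ denote orthonormal vectors.

**Lemma 2.2.** *If $P$ is exact, then every pseudo-trace on $P$ is a limit of functionals $f\mapsto t_\nu\operatorname{tr}f(\underline A^{(\nu)})$ with $t_\nu>0$.*

*Proof.* Direct sums show that the closure of the set of these functionals is a convex cone. If $L$ lies outside it, separation gives a trace-positive $f\in W_{2P}$ with $L(f)<0$. Then $f+f^*$ is trace-positive and not in $\Theta^2$. ∎

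**Example 2.3.** The triangle $Q_0=\operatorname{conv}\{(1,0),(2,0),(0,2)\}$ is not exact. For $\lambda\ge0$ consider

$$q_\lambda=\tfrac23X^2-2X^3+2X^4+Y^4+XYXY+YXYX+\lambda(XY+YX)^2\in W_{2Q_0}.$$

We show that $\operatorname{tr}q_\lambda(M,N)\ge0$ even for complex hermitian $M,N$. Assume $M=\operatorname{diag}(x_i)$ and put $d_i=\sum_j|N_{ij}|^2$. The $d_i$ are the diagonal entries of $N^2$, so $\operatorname{tr}N^4\ge\sum_i d_i^2$.

Put $c_i=x_i^2/\sqrt2$ if $x_i\ge0$, and $c_i=\sqrt2\,x_i^2$ otherwise. Then $2x_ix_j\ge-c_i-c_j$ for all $i,j$, and hence

$$\operatorname{tr}(N^4+2MNMN)\ge\sum_i(d_i^2-2c_id_i)\ge-\sum_ic_i^2 .$$

Therefore

$$\operatorname{tr}q_\lambda(M,N)\ge\sum_{x_i\ge0}\tfrac32x_i^2\big(x_i-\tfrac23\big)^2+\sum_{x_i<0}\big(\tfrac23x_i^2-2x_i^3\big)\ge0 .$$

The words in $W_{Q_0}$ are $X,X^2,XY,YX,Y^2$. The map

$$\rho(X)=\rho(X^2)=\rho(Y^2)=u_1,\qquad\rho(XY)=-\rho(YX)=u_2$$

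is compatible, and it gives $L(q_\lambda)=\frac23-2+2+1-2=-\frac13$. Thus $q_\lambda\notin\Theta^2$.

**Remark 2.4.** This example contradicts the implication from trace-positivity to membership in $\Theta^2$ in [BK10, Theorem 3.1]. We use no result of that paper. The implication does hold for homogeneous binary quartics, by Proposition 3.2.

## 3. The exact polytopes

In this section we prove the sufficiency part of Theorem 1.1. Both arguments use trace-positivity only on matrices of size at most two.

**Proposition 3.1.** *Polytopes of type* (A) *are exact.*

*Proof.* Let $f=f^*\in W_{2P}$ be trace-positive and write $X=X_1$. Each word of $f$ has degree at most two in $X_2,\dots,X_n$. If this degree is two, its degree in $X$ is at most two. Averaging over rotation and reversal gives

$$f\sim c(X)+2\sum_{j\ge2}b_j(X)X_j+\sum_{j,l\ge2}\ \sum_{p+q\le2}K_{jl,pq}\,X^pX_jX^qX_l ,$$

where the matrix $K(s,t)=\big(\sum_{p,q}K_{jl,pq}s^pt^q\big)_{j,l}$ is symmetric and satisfies $K(s,t)=K(t,s)$.

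Let $A_1=\operatorname{diag}(x_i)$, and let $y_{ii'}\in\mathbb R^{n-1}$ collect the $(i,i')$ entries of $A_2,\dots,A_n$. Then

$$\operatorname{tr}f(\underline A)=\sum_i\big(c(x_i)+2\,b(x_i)^Ty_{ii}\big)+\sum_{i,i'}y_{ii'}^TK(x_i,x_{i'})\,y_{ii'}.\tag{3}$$

In particular, the traces of $f$ determine $c,b,K$, and hence determine $f$ up to $\sim$.

Matrices of size one show that

$$H(s)=\begin{bmatrix}c(s)&b(s)^T\\ b(s)&K(s,s)\end{bmatrix}\succeq0\quad\text{for all }s\in\mathbb R.$$

Matrices of size two with large off-diagonal entries show that $K(s,t)\succeq0$. Since $K$ is symmetric in $s,t$ and has degree at most two,

$$K(s,t)=K\big(\tfrac{s+t}2,\tfrac{s+t}2\big)+(s-t)^2K_1$$

with a constant matrix $K_1$. Taking $t=-s\to\infty$ gives $K_1\succeq0$, say $K_1=\sum_v vv^T$.

A univariate matrix polynomial that is positive semidefinite on $\mathbb R$ is a sum of terms $zz^T$ with polynomial vectors $z$ [CLR80]. Apply this to $H$ and write each $z$ as $(r,g)$ with $r$ scalar. The diagonal of $K(s,s)$ has degree at most two, so $g(s)=g^0+sg^1$. To each $z$ and each $v$ associate, respectively,

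$$r(X)+\sum_{j\ge2}\Big(g_j^0X_j+\tfrac12g_j^1(XX_j+X_jX)\Big)\qquad\text{and}\qquad\sum_{j\ge2}v_j(XX_j-X_jX).$$

At $\underline A$ these polynomials have the entries $r(x_i)\delta_{ii'}+g\big(\frac{x_i+x_{i'}}2\big)^Ty_{ii'}$ and $(x_i-x_{i'})v^Ty_{ii'}$. The sum of their hermitian squares therefore has trace (3), so it is cyclically equivalent to $f$. ∎

**Proposition 3.2.** *Polytopes of type* (B) *are exact.*

*Proof.* Put $S=\big(X^2,\frac12(XY+YX),Y^2,X_3,\dots,X_n\big)$. We have $2S_2^2\sim X^2Y^2+XYXY$. Going through the cyclic classes shows that every symmetric $f\in W_{2P}$ satisfies $f\sim\sum\Phi_{ij}S_iS_j$ for a real symmetric matrix $\Phi$.

Suppose $f$ is trace-positive, and let $z\in\mathbb R^{n+1}$ satisfy $z_1z_3\ge z_2^2$. We claim that $z^T\Phi z\ge0$. Replacing $z$ by $-z$ if necessary, choose $\xi,\eta\in\mathbb R^2$ with $|\xi|^2=z_1$, $\xi^T\eta=z_2$ and $|\eta|^2=z_3$. Evaluate at

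$$X=\xi_1\sigma_1+\xi_2\sigma_3,\qquad Y=\eta_1\sigma_1+\eta_2\sigma_3,\qquad X_j=z_{j+1}I\quad(j\ge3).$$

Each $S_i$ becomes $z_iI$, which proves the claim.

The S-lemma [PT07] says that if a quadratic form $F_1$ is nonnegative wherever another one, $F_2$, is nonnegative, and $F_2$ takes a positive value, then $F_1-\lambda F_2$ is positive semidefinite for some $\lambda\geq0$. So $z^T\Phi z-\lambda(z_1z_3-z_2^2)$ is a sum of squares of linear forms. Since

$$S_1S_3-S_2^2\sim\tfrac14(XY-YX)^*(XY-YX),$$

we conclude that $f\in\Theta^2$. ∎

## 4. Obstructions to exactness and the classification

### 4.1. Two consequences of exactness.

Fix positive integers $k_1,\dots,k_n$ and put

$$\Delta=\operatorname{conv}\{k_1e_1,\dots,k_ne_n\},\qquad h(\alpha)=\sum_i\alpha_i/k_i .$$

We call $h(\alpha)$ the *weight* of $\alpha$ and of any word with multidegree $\alpha$. In this subsection $Q\supseteq\Delta$ is an exact polytope.

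**Lemma 4.1.**

(1) *Every word of weight $2$ is cyclically equivalent to a product of two words from $W_Q$.*

(2) *Let $\alpha\in Q$ be a lattice point with $h(\alpha)\ge2$, and let $\beta\in\mathbb N_0^n$ satisfy $h(\beta)\le1$. Then $\alpha+\beta$ is a sum of two lattice points of $Q$.*

*Proof.* Let $s=\sum_iX_i^{2k_i}$. For every word $w$, Hölder's inequality gives

$$\|w(\underline A)\|_{2/h(w)}\le(\operatorname{tr}s(\underline A))^{h(w)/2}.\tag{4}$$

If $v$ has weight $2$, then $2s+v+v^*\in W_{2Q}$ is therefore trace-positive. The class of $v$ has a positive coefficient in it, so exactness and the implication (1) of Subsection 2.1 prove the first claim.

For the second claim take words $w,u$ of multidegrees $\alpha,\beta$. Put $v=wu$ and $T=\operatorname{tr}(s+w^*w)(\underline A)$. The bound $\|w(\underline A)\|_p\le T^{1/p}$ holds for $p=2$ and for $p=2/h(\alpha)$, hence for all $p$ in between. Taking $1/p=1-h(\beta)/2$ and using (4) for $u$ gives $|\operatorname{tr}v(\underline A)|\le T$. Thus $2s+2w^*w+v+v^*$ is trace-positive.

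Choose $\theta\in[0,1]$ with $\theta+(1-\theta)h(\alpha)+h(\beta)=2$. Then $\alpha+\beta\in\theta\alpha+(2-\theta)\Delta\subseteq2Q$. So this polynomial lies in $W_{2Q}$, and we conclude as before. ∎

Now let $L$ be a pseudo-trace on $Q$ and choose $t_\nu,\underline A^{(\nu)}$ as in Lemma 2.2. We drop the index $\nu$, and we take norms with respect to $t_\nu\operatorname{tr}$. The norms $\|A_i\|_{2k_i}$ are bounded, and $\|g(\underline A)\|_2\to0$ for every null $g$.

Let $J$ be the span of all weighted homogeneous polynomials $p$ of positive weight $h(p)$ such that

$$\|p(\underline A)\|_{2/h(p)}\to0 .$$

**Lemma 4.2.**

(1) *$J$ is a graded two-sided ideal containing all null polynomials in $W_\Delta$. If a power of $X_i$ lies in $J$, then $L(X_i^{2k_i})=0$.*

(2) *Put $k=k_1$. Suppose that $w\in W_Q$ is weighted homogeneous of weight $(k+1)/k$, that $w-X_1^{k+1}\in J$, and that $w-X_1^k$ is null. Then there are orthogonal projections $E=E^{(\nu)}$ with $\|A_1-E\|_{2k}\to0$.*

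*Proof.* The first part follows from the quasi-triangle inequality, Hölder's inequality, and the identity $\|A_i^N\|_{2k_i/N}=\|A_i\|_{2k_i}^N$.

For the second part, the hypotheses give

$$A_1^k(A_1-I)=R_1+R_2,\qquad\|R_1\|_{2k/(k+1)}\to0,\qquad\|R_2\|_2\to0 .$$

Fix $0<\delta\le\frac12$. Put $\psi(x)=x^k/(x-1)$ if $|x-1|\ge\delta$, and $\psi(x)=0$ otherwise. Then $|\psi(x)|\le C_\delta\min(|x|^k,|x|^{k-1})$. So $\psi(A_1)$ is bounded in the norms with exponents $2$ and $2k/(k-1)$, the latter being $\infty$ for $k=1$. Pairing $R_1+R_2$ with $\psi(A_1)$ yields

$$t\sum_{|x_i-1|\ge\delta}x_i^{2k}\to0 ,$$

where the $x_i$ are the eigenvalues of $A_1$. If $E$ is the spectral projection of $A_1$ for $[\frac12,\frac32]$, it follows that

$$\|A_1-E\|_{2k}^{2k}\le o(1)+(2\delta)^{2k}\|A_1\|_{2k}^{2k}.$$

Since $\delta$ is arbitrary, the claim follows. ∎

### 4.2. Coordinate simplices.

**Proposition 4.3.** *If $a\ge b\ge2$ and $(a,b)\ne(2,2)$, then $\Delta=\operatorname{conv}\{(a,0),(0,b)\}$ is not exact.*

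*Proof.* Suppose that $\Delta$ is exact.

*Step 1: $a=mb$ with $m\in\{1,2\}$.* Write $a/b=a'/b'$ in lowest terms. In a word of weight one, the degree in $X$ is a multiple of $a'$ and the degree in $Y$ is a multiple of $b'$.

If $b'\ge2$, then $a'\geq3$. Choose $1\le i,j<a$ with $i+j=2a-a'$. The word $X^iYX^jY^{b'-1}$ has weight two. One of the two factors provided by Lemma 4.1(1) must be $X^a$, but no rotation of this word contains $X^a$. Hence $a=mb$ with $m$ an integer.

If $m\ge3$, the same argument applies to $XY^{b-1}XY^{b-1}X^{m-2}Y$, no rotation of which contains $Y^b$.

*Step 2: the case $(a,b)=(4,2)$.* Define

$$\rho(X^4)=u_1,\qquad\rho(X^2Y)=\rho(YX^2)=-\rho(XYX)=u_2,\qquad\rho(Y^2)=u_1+u_2 .$$

This map is compatible, with the following values.

| class | $X^8$ | $X^6Y$ | $X^4Y^2$ | $X^3YXY$ | $X^2YX^2Y$ | $X^2Y^3$ | $XYXY^2$ | $Y^4$ |
|---|---|---|---|---|---|---|---|---|
| $L$ | $1$ | $0$ | $1$ | $-1$ | $1$ | $1$ | $-1$ | $2$ |

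Modulo $J$, the element $X^2$ is central, $XYX=-X^2Y$, and $Y^2=X^4+X^2Y$. Squaring $XYX=-X^2Y$ gives $X^3Y^2X=X^4Y^2$. Substituting for $Y^2$ gives $X^8-X^6Y=X^8+X^6Y$, so $X^6Y=0$. Then $0=X^6Y^2=X^{10}+X^8Y=X^{10}$. This contradicts Lemma 4.2(1), because $L(X^8)=1$.

From now on $b\ge3$.

*Step 3: a polynomial that is trace-positive when $X^2$ and $Y$ commute.* In the algebra $\mathcal B=\mathbb R\langle\sigma,Y\rangle/(\sigma^2-1)$ put $Y_\pm=\frac12(Y\pm\sigma Y\sigma)$. With $\mathrm i=\sqrt{-1}$, define

$$(U,V)=\begin{cases}(\sigma Y_+,\ \mathrm i\,\sigma Y_-)&\text{if }m=1,\\ (Y_+,\ Y_-)&\text{if }m=2,\end{cases}\qquad G=q_{1/4}(U,V).$$

Both $U$ and $V$ are hermitian, and $q_{1/4}$ is even in its second variable. So $G$ is a real symmetric element of $\mathcal B$. By Example 2.3, it has nonnegative trace at all symmetric matrices with $\sigma^2=I$.

Modulo commutators in $\mathcal B$, write $G$ as a combination of cyclically reduced words. Such a word has $j\in\{2,3,4\}$ letters $Y$ and $s\le j$ letters $\sigma$, with $s\equiv mj\pmod2$. We claim that only words with $s\le m(2b-j)$ are needed.

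This is automatic unless $(m,b,j,s)=(1,3,4,4)$. In that case put $T=\sigma Y$, so that $U=\frac12(T+T^*)$ and $V=\frac{\mathrm i}2(T-T^*)$. Of the quartic words in $T,T^*$, only $T^4$ and $T^{*4}$ keep four letters $\sigma$ under cyclic reduction. Their coefficients are the values at $(\frac12,\pm\frac{\mathrm i}2)$ of the commutative quartic part of $q_{1/4}$. That part is $(2x^2+y^2)(x^2+y^2)$, so both coefficients vanish.

In each word replace $\sigma$ by $X$ and multiply by the even power $X^{m(2b-j)-s}$. After symmetrizing we obtain $F=F^*\in W_{2\Delta}$ such that $F(\sigma,Y)$ equals $G$ modulo commutators. Every word of $F$ contains $X$.

Suppose that $M$ is invertible and $M^2$ commutes with $N$. The eigenspace of $M^2$ for the eigenvalue $x^2$, $x>0$, contributes $x^{2a}\operatorname{tr}G(M/x,N/x^m)$ to $\operatorname{tr}F(M,N)$. Hence

$$\operatorname{tr}F(M,N)\ge0.\tag{5}$$

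*Step 4: removing the commutation hypothesis.* Put $c=a-m\ge2$ and $r=X^{c-2}(X^2Y-YX^2)\in W_\Delta$. We claim that for every $\varepsilon>0$ there is $C>0$ such that

$$F+\varepsilon(X^{2a}+Y^{2b})+C\,r^*r\quad\text{is trace-positive.}\tag{6}$$

By homogeneity and density, assume that $\operatorname{tr}(M^{2a}+N^{2b})=1$ and that $M=\operatorname{diag}(x_i)$ is invertible. By (4), $|\operatorname{tr}F(M,N)|$ is bounded independently of the matrix size. So it suffices to show that $\operatorname{tr}F(M,N)\ge-\varepsilon$ whenever $\omega=\|r(M,N)\|_2$ is below a threshold independent of the size.

Fix $0<\eta<1$. Partition $\mathbb R$ into intervals of length $\eta$ with a uniformly random offset. Group the indices $i$ according to the interval containing $\log|x_i|$. Let $M'$ arise from $M$ by rounding $\log|x_i|$ down to the endpoint of its interval and keeping the signs. Let $N'$ be the block diagonal part of $N$ for this grouping, and put $D=N-N'$. Then $|M'|$ commutes with $N'$, and

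$$|M'|\preceq|M|,\qquad\|M-M'\|_{2a}\le\eta,\qquad\|N'\|_{2b}\le1,\qquad\|D\|_{2b}\le2 .$$

If $\big|\log|x_i/x_j|\big|\le\eta^2$, then $i$ and $j$ are separated with probability at most $\eta$. Otherwise $|x_i^2-x_j^2|\ge\kappa x_i^2$, where $\kappa=1-e^{-2\eta^2}$. The entries of $r(M,N)$ are $x_i^{c-2}(x_i^2-x_j^2)N_{ij}$, so

$$\mathbb E\,\big\||M|^cD\big\|_2^2\le\eta\,\|M^cN\|_2^2+\kappa^{-2}\omega^2\le\eta+\kappa^{-2}\omega^2 .$$

Assume $\omega^2\le\eta\kappa^2$ and fix an offset with $\||M|^cD\|_2^2\le2\eta$. Apply (2) with $H=|M|^c$, $\theta=1/c$, $p_0=2b$ and $p_1=2$. This gives

$$\big\||M'|D\big\|_p\le\big\||M|D\big\|_p\le\delta:=2(2\eta)^{1/(2c)},\qquad\frac1p=\frac1{2a}+\frac1{2b}.$$

Now take a word of $F$, rotated so that it starts with $X$. Replacing $M$ by $M'$ changes its trace by at most $2a\eta$. Next replace the occurrences of $N$ by $N'$, one at a time from left to right. Each difference has the form

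$$M'\cdot w_1(M',N')\cdot D\cdot w_2(M',N)$$

with words $w_1,w_2$. The factor $|M'|$ of the initial $M'$ commutes with $w_1(M',N')$, so it can be moved next to $D$. Hölder's inequality then bounds the trace of the difference by $\delta$.

By (5) for $(M',N')$, we get $\operatorname{tr}F(M,N)\ge-C_F(\eta+\delta)$, with $C_F$ depending only on $F$. Taking $\eta$ small proves (6).

*Step 5: conclusion.* By exactness, the polynomial in (6) lies in $\Theta^2$. Define a $*$-homomorphism $\pi$ into the $2\times2$ matrices over $\mathbb R\langle X,Y\rangle$ by

$$\pi(X)=\sigma_3,\qquad\pi(Y)=\begin{bmatrix}X&Y\\Y&(-1)^mX\end{bmatrix}.$$

It factors through $\mathcal B$ and annihilates $r$. It sends $U$ to $XI$, and it sends $V$ to $Y$ times a constant matrix with square $I$. Hence it sends $G$ to $q_{1/4}I$.

Applying $\pi$ and averaging the two diagonal entries preserves sums of commutators and sums of hermitian squares. Therefore $q_{1/4}+\varepsilon g\in\Theta^2$ for all $\varepsilon>0$, where $g$ is the fixed image of $X^{2a}+Y^{2b}$. Since $\Theta^2$ is closed in bounded degree, $q_{1/4}\in\Theta^2$. This contradicts Example 2.3. ∎

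**Proposition 4.4.** *The triangle $\operatorname{conv}\{2e_1,2e_2,2e_3\}$ is not exact.*

*Proof.* On the words in $X,Y$ of degree at most two define

$$\rho(1)=\rho(X^2)=u_0,\qquad\rho(X)=u_1,\qquad\rho(Y)=u_2,\qquad\rho(Y^2)=u_0+\tfrac12u_1,$$

$$\rho(XY)=\tfrac12u_2+\tfrac{\sqrt3}2u_3,\qquad\rho(YX)=\tfrac12u_2-\tfrac{\sqrt3}2u_3 .$$

This map is compatible. The nonzero values are $1$ on $1,X^2,Y^2,X^4,X^2Y^2$, together with $\frac12$ on $XY^2$, $-\frac12$ on $XYXY$ and $\frac54$ on $Y^4$. Composing with $Z\mapsto1$ gives a pseudo-trace $L$ on the triangle.

Suppose the triangle is exact. Modulo $J$, the letter $Z$ is central and

$$X^2=Z^2,\qquad XY=Y(Z-X),\qquad Y^2=Z\big(Z+\tfrac12X\big).$$

The first two relations give $Z^2Y=X^2Y=Y(Z-X)^2$, that is, $YZ(Z-2X)=0$. Multiplying on the right by $Z+2X$ gives $YZ^3=0$. The third relation now gives $Y^7=0$. This contradicts Lemma 4.2(1), because $L(Y^4)=\frac54$. ∎

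### 4.3. Lattice points off the axes.

**Proposition 4.5.** *Neither $\operatorname{conv}\{2e_1,2e_2,e_1+2e_2\}$ nor $\operatorname{conv}\{2e_1,2e_2,e_3,e_1+e_3\}$ is exact.*

*Proof.* Let $Q$ be one of these polytopes and $\alpha$ its last vertex. Use $k_1=k_2=2$ and $k_3=1$. Then $h(\alpha)=\frac32$, and all other lattice points of $Q$ have weight one.

Let $\rho$ take values in the $2\times2$ matrices, with inner product $\frac12\operatorname{tr}(R^TS)$. Send a word of weight one to its value at $(X,Y,Z)=(\sigma_3,\sigma_1,I)$. Send every word of multidegree $\alpha$ to $I$. This map is compatible:

- On products of weight $2$, the inner product is a trace.
- On products of weight $\frac52$, the multidegree determines that of the factor of weight one. The value is $0$ if the latter is $e_1+e_2$, and $1$ otherwise.
- On products of weight $3$, the value is $1$.

Suppose $Q$ is exact, and put $w=XY^2$ or $w=XZ$, respectively. Then $w-X^2$ is null and $w-X^3\in J$. By Lemma 4.2(2), $\|A_1-E\|_4\to0$ for some projections $E$.

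We also have $\|A_1A_2+A_2A_1\|_2\to0$ and $\|A_1A_2\|_2\to1$. As $\|A_2\|_4$ is bounded, both limits persist with $E$ in place of $A_1$. This is impossible, since

$$\|EA_2+A_2E\|_2^2=2\|EA_2\|_2^2+2\|EA_2E\|_2^2 .\qquad∎$$

**Proposition 4.6.** *Let $P\subseteq\mathbb R^2_{\ge0}$ be exact and contain $(k,0)$ and $(0,1)$, where $k\ge1$ is an integer. Then $P$ has no lattice point with both coordinates positive, except possibly $(1,1)$.*

*Proof.* We first exclude $(2,1)$. Put $K(s,t)=s^2t^2+(s^2+t^2-1)^2=\sum K_{pq}s^pt^q$, and let $f$ be the symmetric part of

$$X^{2k}+X^{k+1}Y+\sum_{p,q}K_{pq}X^pYX^qY .$$

It is supported in twice the triangle $\operatorname{conv}\{(k,0),(0,1),(2,1)\}$. For $M=\operatorname{diag}(x_i)$,

$$\operatorname{tr}f(M,N)=\sum_i\big(x_i^{2k}+x_i^{k+1}N_{ii}\big)+\sum_{i,j}K(x_i,x_j)N_{ij}^2\ge0 ,$$

because $K\ge0$ and $K(s,s)=5s^4-4s^2+1\ge s^2/4$.

Suppose $f\sim\sum_l g_l^*g_l$. By (1) we may take $g_l=c_lX^k+\sum G_{l,pq}X^pYX^q$, where $G_l(s,t)=\sum G_{l,pq}s^pt^q$ has degree at most two. Comparing the traces in degrees two and one in $N$ gives

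$$\sum_l\big(G_l(s,t)^2+G_l(t,s)^2\big)=2K(s,t),\qquad2\sum_lc_lG_l(s,s)=s .$$

By the first identity, each $G_l$ vanishes at $(\pm1,0)$ and $(0,\pm1)$. It is thus a combination of $st$ and $s^2+t^2-1$, so $G_l(s,s)$ is even. This contradicts the second identity. Hence $(2,1)\notin P$. By symmetry, $(1,2)\notin P$ if $k=1$.

Now suppose the proposition fails, and take an offending point $(i,j)$ with $i+j$ minimal. By convexity and the above, $j\ge2$. Put $Q=\operatorname{conv}\{(k,0),(0,1),(i,j)\}$. By Lemma 4.1(2) with $\beta=0$, the point $(i,j)$ is a sum of two lattice points of $Q$. They are nonzero, so by minimality they lie in $\{(k,0),(0,1),(1,1)\}$. Hence $j=2$ and $(1,1)\in Q$.

Write $(1,1)=\lambda_1(k,0)+\lambda_2(0,1)+\lambda_3(i,2)$ as a convex combination and put

$$f=\lambda_1X^{2k}+\lambda_2Y^2+\lambda_3X^iY^4X^i-XY^2X .$$

We argue as for the Motzkin polynomial in [KS08a]. If $E_x$ and $F_y$ are the spectral projections of $M$ and $N$, then $\operatorname{tr}M^pN^q=\sum x^py^q\operatorname{tr}(E_xF_y)$ with nonnegative weights. So $f$ is trace-positive by the inequality of arithmetic and geometric means.

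The first part of the proof leaves $(1,1)+(1,1)$ as the only decomposition of $(2,2)$ into lattice points of $Q$. If we let the variables commute in a certificate (1), the coefficient of $x^2y^2$ is therefore nonnegative. In $f$ it is $-1$, a contradiction. ∎

**Proposition 4.7.** *The following polytopes are not exact:*

$$Q_1=\operatorname{conv}\{e_1,e_2,e_3,e_4,\ e_1+e_2,\ e_3+e_4\},$$

$$Q_2=\operatorname{conv}\{e_1,e_2,e_3,\ e_1+e_2,\ e_1+e_3,\ e_2+e_3\}.$$

*Proof.* Use $k_i=1$ for all $i$. The listed points are the only lattice points. We let $\rho$ depend only on the multidegree, with values in the listed order

$$Q_1:\quad1,\ 1,\ 1,\ 1,\ 1,\ -1;\qquad\qquad Q_2:\quad(1,0),\ (0,1),\ (1,1),\ (0,-1),\ (1,-1),\ (-1,-1).$$

For $Q_1$, all sums of two lattice points are distinct. For $Q_2$, the only coincidence is $e_1+e_2+e_3$, whose three decompositions all give the inner product $-1$. So both maps are compatible.

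Suppose the polytope is exact. For $Q_1$ put $w=X_1X_2$ and $w'=X_3X_4$; here all $X_i-X_1$ lie in $J$. For $Q_2$ put $w=X_1(X_3-X_2)$ and $w'=X_2(X_3-X_1)$; here $X_3-X_1-X_2\in J$. In both cases

$$w-X_1\ \text{ and }\ w'+X_1\ \text{ are null},\qquad w-X_1^2\in J,\qquad w'-X_2^2\in J .$$

Lemma 4.2(2) gives projections $E$ with $\|A_1-E\|_2\to0$, and we have $\|A_1\|_2\to1$. Moreover, $A_2^2+A_1$ is the sum of a term tending to zero in $\|\cdot\|_1$ and a term tending to zero in $\|\cdot\|_2$. Hence $t\operatorname{tr}\big(E(A_2^2+A_1)\big)\to0$. But $\operatorname{tr}(EA_2^2)\ge0$ and $t\operatorname{tr}(EA_1)\to1$, a contradiction. ∎

### 4.4. Proof of Theorem 1.1.

Sufficiency was shown in Section 3. Let $P$ be convenient and exact. Its intersection with each coordinate axis is a face, so the largest $k_i$ with $k_ie_i\in P$ is a positive integer. Order the variables so that $k_1\ge\dots\ge k_n$, and define $\Delta$ and $h$ accordingly. The case $n=1$ is of type (A), so let $n\ge2$.

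*Case 1: $k_2\ge2$.* Propositions 4.3 and 4.4 give $(k_1,\dots,k_n)=(2,2,1,\dots,1)$. We show that all lattice points of $P$ have weight one. Then $P=\Delta$, which is of type (B).

A lattice point of weight less than one is $0$, $e_1$ or $e_2$. Then $P$ contains $e_1$ or $e_2$, contrary to Example 2.3.

Up to interchanging the first two coordinates, a lattice point of weight $\frac32$ is $3e_1$, $e_1+2e_2$ or $e_1+e_j$ with $j\ge3$. These are excluded by $k_1=2$ and Proposition 4.5.

Suppose a lattice point of weight greater than one remains, and take one, $\alpha$, of least weight $h_0\geq2$. The lattice points of $Q=\operatorname{conv}(\Delta\cup\{\alpha\})$ have weight $1$ or $h_0$. Lemma 4.1(2) with $\beta=e_1$ gives $h_0+\frac12\in\{2,\,1+h_0,\,2h_0\}$, which is impossible.

*Case 2: $k_2=\dots=k_n=1$.* Now the only lattice points of $\Delta$ are its vertices.

Suppose $P$ has a lattice point with at least three nonzero coordinates, and take one, $\alpha$, of least total degree. Discard the variables outside its support and put $Q=\operatorname{conv}(\Delta\cup\{\alpha\})$. Since $h(\alpha)\ge2$, Lemma 4.1(2) writes $\alpha$ as a sum of two lattice points of $Q$, both nonzero. Points of $Q\setminus\Delta$ have the same support as $\alpha$, so by minimality both summands lie in $\Delta$. Then $\alpha$ has at most two nonzero coordinates, a contradiction.

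By Proposition 4.6, every lattice point of $P$ off the axes therefore has the form $e_i+e_j$ with $i\ne j$. Let $\Gamma$ be the graph with these pairs $\{i,j\}$ as edges. It remains to show that, after relabeling, all edges contain the vertex $1$. Then $P$ is of type (A) with $a=k_1$.

If $k_1=1$, Proposition 4.7 shows that $\Gamma$ has neither two disjoint edges nor a triangle. So its edges share a vertex, which we label $1$.

If $k_1\ge2$, suppose $\{i,j\}$ is an edge with $i,j\ge2$. By Lemma 4.1(2), $e_1+e_i+e_j$ is a sum of two lattice points of $\operatorname{conv}\{k_1e_1,e_i,e_j,e_i+e_j\}$. A point of this polytope with positive first coordinate has all other coordinates less than one. The only such lattice point is $k_1e_1$, so the first coordinate of the sum cannot be $1$. This contradiction completes the proof. ∎

### 4.5. The tracial moment problem.

Call a pseudo-trace on $P$ *positive definite* if it has no nonzero null polynomial. For polytopes given by a degree bound, the duality used below is due to Burgdorf and Klep [BK12, Theorem 4.4].

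**Corollary 4.8.** *Let $P$ be a convenient lattice polytope. Every positive definite pseudo-trace on $P$ is a finite sum $f\mapsto\sum_jt_j\operatorname{tr}f(\underline A^{(j)})$ with $t_j>0$ if and only if $P$ is of type* (A) *or* (B).

*Proof.* Positive definite pseudo-traces form an open set in the space of functionals invariant under $*$ and $\sim$. If $P$ is exact, this set lies in the closure of the convex cone of such finite sums, by Lemma 2.2. Being open, it lies in the cone itself.

If $P$ is not exact, take a symmetric trace-positive $f\in W_{2P}\setminus\Theta^2$. Separate $f$ from the closed cone $W_{2P}\cap\Theta^2$ and symmetrize the separating functional. This gives a pseudo-trace $L$ with $L(f)<0$. Add a small multiple of the trace at a tuple where the words of $W_P$ are linearly independent. The result is positive definite and still negative at $f$, so it is not such a sum. Now apply Theorem 1.1. ∎

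## 5. Conclusions

Among convenient lattice polytopes, the tracial Gram matrix method decides trace-positivity precisely on the families (A) and (B). On these, trace-positivity can be tested on matrices of size at most two. The list is much shorter than in the commutative case: binary forms of degree at least six, ternary quartic forms, and the rectangles $[0,a]\times[0,1]$ with $a\ge2$ all drop out.

We have not classified polytopes that are not convenient, and further exact cases occur among them. For example, the single point $(k,1)$ is exact for every $k$. There the trace equals $\sum K(x_i,x_j)N_{ij}^2$ for a nonnegative binary form $K$, and a decomposition of $K$ into squares lifts as in Proposition 3.1. The non-convenient case, which includes the supports of the BMV polynomials, remains open.
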